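# A Speed Limit for Bounded-Gain Neural Networks in Smooth Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The time that a continuous-time recurrent neural network needs to solve a convex program is studied when its gains and slew rates are bounded. The programs have $N$ variables, normalized Lipschitz gradients, and a bounded feasible region. The network is noise-free and sees a program only through the gradients of the objective and penalty functions at its activation state. A clocked network of integrators and multipliers, with gain bounded by an absolute constant, is shown to solve every such program to accuracy $\varepsilon$ in time $O(N^2\log^2(N/\varepsilon))$, with no dependence on a condition number. For each fixed $N\ge2$ and each sufficiently large fixed gain bound, the least worst-case time attainable with analytic elements and any number of neurons is shown to have exact order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$. For $N\ge2$, every bounded-gain network, analytic or not, is shown to fail to converge exponentially on some program with an infinitely differentiable objective.*

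**Keywords**—Recurrent neural network, Convex programming, Convergence time, Analog complexity, Lower bound.

## 1. INTRODUCTION

A convex program asks for the least value of a convex function under convex constraints. When such programs must be solved on line, an analog circuit whose state settles at the solution is an attractive device. It can be relied on in real time, however, only if its settling time can be bounded before the program is known.

Circuits of this kind go back to Tank and Hopfield (1986) and Kennedy and Chua (1988). Wang (1994) noted that an unbounded penalty parameter is hard to realize and replaced it with a decreasing temperature. He observed that, under exponential cooling, the cooling constant sets the convergence rate whenever the objective term dominates, and he proposed this as a way to prescribe the rate. His two aims, bounded circuit parameters and a prescribed rate, raise the question studied here: how fast can a network with bounded parameters solve all smooth convex programs?

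Later results do not answer it. Exponential convergence holds under contraction or strong convexity, at a rate that depends on the program (see Montanari, Bullo, Krotov, & Motter, 2026). Inertial dynamics give an error of order $1/t^2$ (Su, Boyd, & Candès, 2016). Faster convergence has been obtained with discontinuous elements (Forti, Nistri, & Quincampoix, 2004) or unbounded coefficients (Wibisono, Wilson, & Jordan, 2016). Polynomial differential equations can simulate polynomial-time algorithms (Bournez, Graça, & Pouly, 2017) and describe the central paths of linear programs (Zhao, 2010), but there the data are loaded into the initial state.

In discrete time, Cole, Hertrich, Tao, and Végh (2024) solve linear programs in a number of gradient steps polynomial in the size, $\log(1/\varepsilon)$, and a condition number of the matrix. The ellipsoid method needs $O(N^2\log(1/\varepsilon))$ evaluations and no condition number (Shor, 1977; Nemirovski & Yudin, 1983). The closest lower bound is that of Muehlebach and Jordan (2020). They bound, in terms of the condition number, the exponential rate of a class of time-normalized differential equations on strongly convex functions.

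In this paper, three results are proved for the programs of Section 2 and the bounded-gain networks of Section 3. Write $L=\ln(1/\varepsilon)$.

1. An explicit network with $O(N^2)$ state variables solves every program in time $O(N^2\ln^2(N/\varepsilon))$.
2. For fixed $N\ge2$ and a sufficiently large fixed gain bound, the optimal worst-case time of analytic networks is $\Theta(L^2/\ln L)$.
3. For $N\ge2$, no network converges exponentially on every program, even if the rate may depend on the program.

The last two results have no counterpart in evaluation counts, where $O(L)$ evaluations suffice in fixed dimension. The loss occurs because a small gradient needs a long time to move the state of a bounded-gain circuit.

Several known ideas are used. The learning rule of the proposed network is a continuous form of the ellipsoid update, stabilized by a cubic decay term like that of Oja (1982). The delay in resolving a small signal is familiar from bistable circuits (Marino, 1981). The lower bounds adapt the resisting oracle of Nemirovski and Yudin (1983), with one delay period playing the role of a round of parallel queries (Nemirovski, 1994).

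Section 2 fixes the class of programs, and Section 3 the class of networks. Section 4 describes the proposed network. Section 5 contains the theorems and their proofs. Sections 6 and 7 give design consequences and examples, and Section 8 concludes.

## 2. PROBLEM REFORMULATION

As in Wang (1994), the constraints are collected in a nonnegative convex penalty function $p$, so that the program reads

$$\text{minimize } f(v)\quad\text{subject to}\quad p(v)=0,\qquad v\in\mathbf R^N. \tag{1}$$

Let $|\cdot|$ be the Euclidean norm, $s_+=\max(s,0)$, and $p_0(v)=\frac14(|v|-1)_+^2$. The program is called *admissible* if:

- $f$ and $p$ are convex, their gradients are 1-Lipschitz, and $|\nabla f(0)|\le1$;
- $p\ge p_0$, and $p$ vanishes somewhere.

A feasible convex program with Lipschitz gradients and a known bound on its feasible region is brought to this form by scaling and then replacing $p$ with $p/2+p_0$. No strong convexity or constraint qualification is assumed. Since $\nabla p$ vanishes at a point of the unit ball,

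$$|\nabla f(v)|\le1+|v|,\qquad |\nabla p(v)|\le1+|v|. \tag{2}$$

Let $v^*$ be an optimal solution and $f^*=f(v^*)$. For $0<\varepsilon\le1/4$, a point $v$ is an *$\varepsilon$-solution* if $f(v)\le f^*+\varepsilon$ and $p(v)\le\varepsilon$. Wang's energy function will be used at a fixed low temperature:

$$E=Tf+p,\qquad T=\varepsilon/8.$$

It is coercive, so it has a minimizer $v^\circ$. Put $\Delta=E-E(v^\circ)$. Because $\nabla E$ is 2-Lipschitz,

$$0\le\Delta(v)\le|v-v^\circ|^2. \tag{3}$$

**LEMMA 1.** *If $\Delta(v)\le T^2$, then $|v|<2$ and $v$ is an $\varepsilon$-solution.*

*Proof.* Comparison with $v^*$ gives $p(v)+T(f(v)-f^*)\le T^2$, so $f(v)\le f^*+T$. Convexity and $|\nabla f(v^*)|\le2$ give $f^*-f(v)\le2(|v|+1)$. Hence $p(v)\le T^2+2T(|v|+1)$. If $|v|\ge2$, the right side is at most $7T(|v|-1)^2<p_0(v)$, which is impossible. Thus $|v|<2$ and $p(v)\le7T<\varepsilon$. ■

## 3. NETWORK DYNAMICS

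A *network* is a system

$$\frac{dz}{dt}=G(t,z,g),\qquad v=F(z),\qquad g=(\nabla f(v),\nabla p(v)),\qquad z(0)=z_0, \tag{4}$$

where $z\in\mathbf R^D$ and $G$ is piecewise continuous in $t$. The dimension $D$, the maps $G$ and $F$, and the point $z_0$ may depend on $N$ and $\varepsilon$. The program enters only through $g$. The norm $|g|$ is the sum of the norms of its two parts.

**DEFINITION 1.** The network has *gain at most* $K\ge1$ if there are a norm $\|\cdot\|$ on $\mathbf C^D$ and a set $\Omega\subseteq\mathbf R^D\times\mathbf R^{2N}$ with the following properties. For every admissible program the trajectory exists for all $t\ge0$, and $(z(t),g(t))\in\Omega$. For all $t$ and all $(z,g),(\tilde z,\tilde g)\in\Omega$,

$$\begin{aligned}
\|G(t,z,g)\|&\le K,\\
\|G(t,z,g)-G(t,\tilde z,\tilde g)\|&\le K(\|z-\tilde z\|+|g-\tilde g|),\\
|F(z)-F(\tilde z)|&\le K\|z-\tilde z\|.
\end{aligned} \tag{5}$$

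The first inequality bounds the slew rate, and the others bound the amplification. In particular, $v$ moves with speed at most $K^2$. Some such normalization is necessary, because otherwise a change of time scale gives any desired rate.

**DEFINITION 2.** The network is *analytic with gain at most $K$* if, in addition:

- $G$ does not depend on $t$ within any interval $[i,i+1)$, $i=0,1,\dots$;
- $G(t,\cdot)$ and $F$ extend holomorphically to the complex points $(z,g)$ at distance less than $1/K$ from $\Omega$, in the norm $\|z\|+|g|$, and (5) holds there.

An analytic network may therefore be reconfigured by a clock once per unit of time. Continuously varying parameters are included by making time a state variable.

For example, the deterministic annealing network

$$du/dt=-T(t)\nabla f(v)-\nabla p(v),\qquad v=F(u), \tag{6}$$

with the logistic activation and any of Wang's polynomial, exponential, or logarithmic schedules is analytic with finite gain. Definition 1 also admits saturating linear activations, projections, inertia, adaptive weights, and Lipschitz feedback laws for the temperature, provided that the signals remain uniformly bounded.

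## 4. NETWORK ARCHITECTURE

The proposed *regenerative network* has the following state variables:

- the activation state $v\in\mathbf R^N$ and an output register $o\in\mathbf R^N$;
- a weight matrix $B\in\mathbf R^{N\times N}$;
- $M$ groups of hidden neurons $h_1,\dots,h_M\in\mathbf R^N$;
- a probability vector $\rho=(\rho_1,\dots,\rho_M)$.

Initially $v=o=h_j=0$, $B=I$, and $\rho_j=1/M$. Each group has a fixed probe offset $x_j$ with $|x_j|\le9$. The remaining parameters are positive integers $\Lambda,n,k$ and positive numbers $\beta,\tau$ such that $n\tau$ is an integer.

The vector $\rho$ is said to *compete with rates* $b_j$ when

$$d\rho_j/dt=\rho_j\Big(b_j-\sum_i\rho_ib_i\Big).$$

It then remains a probability vector, with $\rho_j(t)$ proportional to $\rho_j(0)\exp\int_0^tb_j$.

The network runs through $k$ cycles of six phases. Variables not mentioned in a phase are held constant.

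1. *Erase*, for time $2\Lambda$: $dh_j/dt=-h_j$ and $d\rho_j/dt=1/M-\rho_j$.

2. *Probe*, for time $3M$. For $j=1,\dots,M$ in turn, the following equations are run one after another, each for one unit of time:
$$dv/dt=Bx_j;\qquad dh_j/dt=\tfrac1{32}B^{\mathsf T}\nabla E(v);\qquad dv/dt=-Bx_j.$$

3. *Amplify*, for time $\Lambda$: $dh_j/dt=(1-h_j^{\mathsf T}h_j)h_j$.

4. *Record*, for time $\Lambda$: $do/dt=\frac1M\sum_j(1-h_j^{\mathsf T}h_j)(v+Bx_j-o)$.

5. *Select*, for time $n$: $\rho$ competes with rates $-h_j^{\mathsf T}x_j$.

6. *Learn*, for time $n\tau$: $\rho$ competes with rates $h_j^{\mathsf T}a$, and
$$n\frac{dv}{dt}=Ba,\qquad n\frac{dB}{dt}=BS,\qquad n\frac{dh_j}{dt}=Sh_j,$$
where
$$a=-6\sum_j\rho_jh_j-2\beta B^{\mathsf T}v,\qquad S=-\sum_j\rho_jh_jh_j^{\mathsf T}+\beta(I-B^{\mathsf T}B). \tag{7}$$

After the last cycle, $dv/dt=o-v$ for all remaining time. All right-hand sides are polynomials. No division, comparison, or matrix inversion is used.

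Two choices of parameters are considered.

*Design I.* Take $M=1$, $x_1=0$, $\beta=1/(10N)$, $n=800N$, and $\tau=1/n$. Here $\rho\equiv1$ and phase 5 is omitted. There are $N^2+3N$ state variables.

*Design II.* With $\nu=\lfloor L^{1/(4N)}\rfloor$, take $n=\nu^2$, $\tau=\nu$, and $\beta=1/(2N\nu)$. Let $\{x_j\}$ be a maximal $1/n$-separated subset of the closed ball of radius 9. Every point of that ball is within $1/n$ of some $x_j$. A volume comparison gives $M\le(19n)^N\le19^N\sqrt L$. This design is used when $\varepsilon$ is so small, depending on $N$, that

$$\nu\ge13,\qquad \ln(2eM^2)\le n\beta/3. \tag{8}$$

In both designs put

$$\delta=e^{-\Lambda},\qquad\gamma=\tfrac14\ln(1+\tau/2),\qquad k=4M+\lceil N(\Lambda+2)/\gamma\rceil,$$

where $\Lambda$ is the least positive integer for which

$$413\,k\Lambda\delta\le T^2,\qquad300\,\delta<\beta. \tag{9}$$

Direct substitution shows that both designs satisfy

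$$\beta\le1/10,\qquad\beta\tau\le1/2,\qquad N\beta\tau\le\gamma. \tag{10}$$

## 5. CONVERGENCE ANALYSIS

Sections 5.1 and 5.2 analyze the regenerative network. Sections 5.3 and 5.4 apply to arbitrary networks.

### 5.1. State Boundedness

Fix an admissible program and let $Y=\{y:\Delta(y)\le\delta^2\}$. By Lemma 1 and (9), $|y|<2$ on $Y$. By (3), $Y$ contains the ball of radius $\delta$ about $v^\circ$. With $\|B\|$ denoting the spectral norm, consider the conditions

$$\begin{gathered}
\det B>0,\qquad\|B\|\le1,\qquad|h_j|\le2,\qquad|o|\le14,\\
|B^{-1}(v-y)|\le3\quad\text{for all }y\in Y.
\end{gathered} \tag{11}$$

They hold initially and imply $|v|\le5$. The last one says that an ellipsoid described by $v$ and $B$ contains $Y$.

**LEMMA 2.** *Suppose that (11) holds at the start of a cycle, and let $v^j=v+Bx_j$. After phase 3, $|h_j|\le1$, and for all $y\in Y$,*

$$h_j^{\mathsf T}\big(B^{-1}(v-y)+x_j\big)\ge-25\delta,\qquad(1-|h_j|^2)\,\Delta(v^j)\le400\delta. \tag{12}$$

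*Proof.* Phase 2 returns $v$ to its starting value and leaves $h_j$ equal to

$$q_j=\tfrac1{32}B^{\mathsf T}\nabla E(v^j)+r_j,\qquad|r_j|\le2\delta^2,$$

where $r_j$ is the residue of phase 1. Since $|v^j|\le14$, eqn (2) gives $|\nabla E(v^j)|\le16$. Hence $|q_j|\le1$.

Let $w=B^{-1}(v-y)$. Then $B(w+x_j)=v^j-y$ and $|w+x_j|\le12$. By convexity of $E$,

$$q_j^{\mathsf T}(w+x_j)\ge\tfrac1{32}\big(\Delta(v^j)-\delta^2\big)-24\delta^2\ge\tfrac1{32}\Delta(v^j)-25\delta^2. \tag{13}$$

Solving the equation of phase 3 gives $h_j=\mu_jq_j$, where

$$\mu_j=\big(\delta^2+(1-\delta^2)|q_j|^2\big)^{-1/2}\le1/\delta.$$

Multiplying (13) by $\mu_j$ proves the first inequality in (12).

Moreover, $1-|h_j|^2=\delta^2\mu_j^2(1-|q_j|^2)\ge0$, so

$$(1-|h_j|^2)|q_j|\le\delta^2\mu_j|h_j|\le\delta.$$

Equation (13) gives $\Delta(v^j)\le384|q_j|+800\delta^2$. The second inequality follows because $\delta\le1/50$. ■

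A cycle is called *saturated* if $|h_j|\ge1/2$ for every $j$ after phase 3.

**LEMMA 3.** *If (11) holds at the start of a cycle, then it holds at the end. Throughout the cycle, $|v|\le14$, $|o|\le14$, $\|B\|\le1$, and $|h_j|\le2$. Every cycle increases $\ln\det B$ by at most $\gamma$, and a saturated cycle decreases it by at least $\gamma$.*

*Proof.* The bounds in phases 1–5 follow from the proof of Lemma 2, since phase 4 moves $o$ toward a convex combination of the points $v^j$.

In phase 6, let $s\in[0,\tau]$ be the elapsed time divided by $n$. A prime denotes $d/ds$, and the index 0 marks values at $s=0$. Define $C$ and $x$ by

$$C'=CS,\quad C(0)=I,\qquad x'=Ca,\quad x(0)=0.$$

Because $S$ is symmetric,

$$B=B_0C,\qquad v=v_0+B_0x,\qquad h_j=C^{\mathsf T}h_j^0.$$

Put $\sigma_j=(h_j^0)^{\mathsf T}(x_j-x)$, so that $\sigma_j'=-h_j^{\mathsf T}a$. The competition in phases 5 and 6 gives

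$$\rho_j=\frac{\pi_je^{-n\sigma_j}}{\sum_i\pi_ie^{-n\sigma_i}}, \tag{14}$$

where $\pi$ is the value of $\rho$ after phase 1. Note that $1/(2M)\le\pi_j\le1$.

*Step 1: the weights remain bounded.* Since $S\preceq\beta I$, we have $(CC^{\mathsf T})'\preceq2\beta CC^{\mathsf T}$. Thus $\|C\|\le e^{\beta s}\le2$, and $|h_j|\le2$.

The matrix $J=BB^{\mathsf T}$ satisfies $J'\preceq2\beta(J-J^2)$. Its largest eigenvalue therefore decreases whenever it exceeds 1, so $\|B\|\le1$. The equation for $v$ is affine in $v$ with bounded coefficients, so the solution exists on $[0,\tau]$. Liouville's formula gives $\det C>0$.

*Step 2: the ellipsoid retains $Y$.* Fix $y\in Y$ and let $w=B^{-1}(v-y)$. Then $w'=a-Sw$ and $Cw=w_0+x$. By (12),

$$\alpha_j:=h_j^{\mathsf T}w=(h_j^0)^{\mathsf T}(w_0+x_j)-\sigma_j\ge-25\delta-\sigma_j. \tag{15}$$

Substituting (7) and using $|v-y|^2-2v^{\mathsf T}(v-y)=|y|^2-|v|^2$, we obtain

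$$\tfrac12(|w|^2)'=\sum_j\rho_j(\alpha_j^2-6\alpha_j)+\beta\big(|y|^2-|v|^2-|w|^2\big). \tag{16}$$

We claim that, as long as $|w|$ has not exceeded 3,

$$\sum_j\rho_j(\sigma_j)_+\le\beta/3. \tag{17}$$

In Design I, $|v|\le5$ and $|a|\le13$ during that time. Hence $\sigma_1\le|x|\le26\tau\le\beta/3$.

In Design II, $|x|=|Cw-w_0|\le9$, so some $\sigma_i$ is at most $1/n$. The denominator in (14) is then at least $1/(2eM)$, and $n(\sigma_j)_+\le\ln(2eM/\rho_j)$ for every $j$. The entropy of $\rho$ is at most $\ln M$. The sum in (17) is therefore at most $n^{-1}\ln(2eM^2)$, and (8) proves the claim.

Suppose now that $|w|=3$ at some such time. Then $|\alpha_j|\le6$, which implies $\alpha_j^2-6\alpha_j\le12(-\alpha_j)_+$. Equations (15)–(17) and (9) give

$$\tfrac12(|w|^2)'\le300\delta+4\beta-5\beta<0.$$

Thus $|w|$ never exceeds 3, and (11) is preserved.

*Step 3: the volume.* Let $\chi=e^{-N\beta s}\det C$. By Liouville's formula,

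$$(\ln\chi)'=\operatorname{tr}S-N\beta\le-\sum_j\rho_j|h_j|^2\le0.$$

Hence $\ln\det C(\tau)\le N\beta\tau\le\gamma$.

The least singular value of $C$ is at least $\det C/\|C\|^{N-1}\ge\chi$. In a saturated cycle it follows that $|h_j|\ge\chi/2$ for all $j$. Then $(\ln\chi)'\le-\chi^2/4$, that is, $(\chi^{-2})'\ge1/2$. Consequently,

$$\ln\det C(\tau)\le N\beta\tau-\tfrac12\ln(1+\tau/2)\le-\gamma.\qquad■$$

### 5.2. Solution Time

**THEOREM 1.** *There are absolute constants $K_0$ and $C_0$ with the following property. The regenerative network is analytic with gain at most $K_0$, and for every admissible program $v(t)$ is an $\varepsilon$-solution at all times $t\ge t_\varepsilon$, where:*

(i) *in Design I, $t_\varepsilon=C_0N^2\ln^2(N/\varepsilon)$, for all $N\ge1$ and $0<\varepsilon\le1/4$;*

(ii) *in Design II, $t_\varepsilon=C_0N^2L^2/\ln L$, for all $\varepsilon$ below a threshold depending only on $N$.*

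*Proof.* By Lemma 3, (11) holds after every cycle. The ellipsoid contains a ball of radius $\delta$, so

$$\ln\det B\ge N\ln(\delta/3)\ge-N(\Lambda+2).$$

If $k_0$ of the $k$ cycles are unsaturated, Lemma 3 gives $\gamma(2k_0-k)\ge-N(\Lambda+2)$. The choice of $k$ then implies $k_0\ge2M$.

During phase 4, convexity and (12) give

$$\frac{d\Delta(o)}{dt}\le\frac1M\sum_j(1-|h_j|^2)\big(\Delta(v^j)-\Delta(o)\big)\le400\delta-\frac{\Delta(o)}M\sum_j(1-|h_j|^2).$$

The last sum is always nonnegative, and it is at least $3/4$ in an unsaturated cycle. Initially $\Delta(o)\le4$ by (3). After the last cycle, therefore,

$$\Delta(o)\le4e^{-3\Lambda/2}+400k\Lambda\delta.$$

At that moment $\Delta(v)\le9$, by (3) and (11). Once the final equation $dv/dt=o-v$ has run for a time $\Lambda$ or longer, convexity gives

$$\Delta(v)\le\Delta(o)+9\delta\le413k\Lambda\delta\le T^2.$$

By Lemma 1, $v$ is an $\varepsilon$-solution from then on.

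In Design I, $\gamma\ge1/(8000N)$. Thus $k=O(N^2\Lambda)$, and (9) gives $\Lambda=O(\ln(N/\varepsilon))$. Each cycle lasts $4\Lambda+4$, which proves the time bound in (i).

In Design II, for small $\varepsilon$, we have $\gamma\ge\ln L/(20N)$, $M\le L/\ln L$, and $\Lambda\le\lceil3L\rceil$. Thus $k=O(N^2L/\ln L)$. Each cycle lasts $4\Lambda+3M+\nu^2+\nu^3=O(L)$, which proves the time bound in (ii).

It remains to bound the gain. Take $F(z)=v$ and

$$\|z\|=\max\Big\{|v|,\ |o|,\ \|B\|,\ \max_j|h_j|,\ \sum_j|\rho_j|\Big\}.$$

By Lemma 3 and (2), all trajectories lie in $\Omega=\{\|z\|\le14,\ |g|\le30\}$. In each phase, $G$ is a sum of a bounded number of multilinear expressions of bounded degree. Their norms are bounded by absolute constants, also for complex arguments, because every sum over $j$ is weighted by $1/M$ or by $\rho_j$. Hence $G$ is holomorphic, bounded, and Lipschitz on the complex set $\{\|z\|\le15,\ |g|\le31\}$, with absolute constants. Finally, all phases have integer durations. ■

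**REMARK.** Each cycle must wait a time of order $L$ for the amplification. Design II collects many gradients first and amplifies them together, which saves the factor $\ln L$. The next subsection shows that no further saving is possible.

### 5.3. Speed Limit

Fix $N\ge2$ and an arbitrary network of gain at most $K$. All programs below have the penalty function $p_0$, and only the objective is varied.

**LEMMA 4.** *Let $v$ and $\tilde v$ be the trajectories for the admissible objectives $f$ and $\tilde f$. Suppose that $|\nabla f-\nabla\tilde f|\le\zeta$ everywhere, and that the two gradients agree at $v(s)$ for all $s\le t$. Then $\tilde v=v$ on $[0,t]$, and*

$$|\tilde v(s)-v(s)|\le\zeta e^{3K^2(s-t)}\qquad(s\ge t).$$

*Proof.* The inputs differ by at most $|\nabla f(v)-\nabla\tilde f(v)|+2|v-\tilde v|$. By (5),

$$\|z(s)-\tilde z(s)\|\le3K^2\int_0^s\|z-\tilde z\|+K\zeta(s-t)_+.$$

Gronwall's inequality bounds the left side by $\frac{\zeta}{3K}\big(e^{3K^2(s-t)_+}-1\big)$. The Lipschitz bound on $F$ completes the proof. ■

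Fix a nonincreasing $C^\infty$ function $\psi$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Choose $0<\kappa\le1/8$ so that $\kappa(1+\sup|\psi'|)\le1$, and so that the Hessian of $x\mapsto(\xi^{\mathsf T}x)\psi(|x|)$ has norm at most 1 whenever $|\xi|\le\kappa$. Let $U(c,r)$ denote the open ball with center $c$ and radius $r$.

A quadruple $(f,c,r,\lambda)$ with $0<\lambda\le\kappa$ is called a *well at time $t$* if:

- $f$ is $C^\infty$ and $0\preceq\nabla^2f\preceq I$;
- $U(c,r)\subseteq U(0,1)$, and $\nabla f(v)=\lambda(v-c)$ on $U(c,r)$;
- the trajectory for $(f,p_0)$ does not enter $U(c,r)$ during $[0,t]$.

The first two conditions make the program admissible, with optimal solution $c$. The third gives, by convexity,

$$f(v(s))-f^*\ge\lambda r^2/2\qquad(0\le s\le t). \tag{18}$$

Choose $c_0$ with $|c_0|=1/2$ and $|c_0-v(0)|\ge1/2$. Then $(\frac\kappa2|v-c_0|^2,\ c_0,\ 1/4,\ \kappa)$ is a well at time 0, called the *initial well*.

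**LEMMA 5.** *Let $(f,c,r,\lambda)$ be a well at time $t$, with trajectory $v(\cdot)$.*

(a) *(Flattening.) For $0<\tilde\lambda\le\lambda$, the function*

$$\tilde f(v)=f(v)+(\lambda-\tilde\lambda)r^2\int_{|v-c|/r}^\infty s\psi(s)\,ds$$

*gives a well $(\tilde f,c,r/2,\tilde\lambda)$ at time $t$.*

(b) *(Shifting.) Let $\theta=\ln(1/\lambda)/(6K^2)$. Suppose that $\sqrt\lambda\le\tilde r\le r/4$, that $|\tilde c-c|\le\kappa r$, and that $|v(s)-\tilde c|\ge2\tilde r$ for $t\le s\le t+\theta$. Then*

$$\tilde f(v)=f(v)-\lambda(\tilde c-c)^{\mathsf T}(v-c)\,\psi(|v-c|/r)$$

*gives a well $(\tilde f,\tilde c,\tilde r,\lambda)$ at time $t+\theta$, and $\nabla^2\tilde f\preceq2\lambda I$ on $U(c,r)$.*

*Proof.* In both cases the correction is smooth and vanishes, with its derivatives, outside $U(c,r)$. By Lemma 4, the trajectory is unchanged on $[0,t]$.

In (a), $\nabla\tilde f(v)=\varphi(|v-c|)(v-c)$ on $U(c,r)$, where $\varphi(s)=\lambda-(\lambda-\tilde\lambda)\psi(s/r)$. The Hessian eigenvalues are $\varphi(s)$ and $\varphi(s)+s\varphi'(s)$ at $s=|v-c|$. They lie between 0 and $\lambda(1+\sup|\psi'|)\le1$. Also, $\varphi=\tilde\lambda$ on $[0,r/2]$.

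In (b), the Hessian of the correction has norm at most $\lambda$, so $0\preceq\nabla^2\tilde f\preceq2\lambda I$ on $U(c,r)$. On $U(c,r/2)$, which contains $U(\tilde c,\tilde r)$, we have $\nabla\tilde f(v)=\lambda(v-\tilde c)$. The gradient of the correction has norm at most $\lambda r\le\lambda$. Lemma 4 gives

$$|\tilde v(s)-v(s)|\le\lambda e^{3K^2\theta}=\sqrt\lambda\le\tilde r\qquad(t\le s\le t+\theta).$$

Thus $\tilde v$ stays outside $U(\tilde c,\tilde r)$ until time $t+\theta$. ■

The new center will be found on a grid. Divide the cube with center $c$ and side $\kappa r/\sqrt N$ into $m^N$ equal open cells, and put

$$\tilde r=\frac{\kappa r}{6m\sqrt N}\le\frac r{48}. \tag{19}$$

The center of a cell is within $\kappa r$ of $c$, and its distance from every point outside that cell is at least $3\tilde r$.

**THEOREM 2.** *For each $N\ge2$ there is $\varepsilon_N>0$ such that the following holds for $0<\varepsilon<\min\{\varepsilon_N,(2K)^{-3}\}$. For every analytic network of gain at most $K$, there is an admissible program with a $C^\infty$ objective on which*

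$$f(v(t))-f^*>\varepsilon\qquad\text{for all }\ t\le\frac{(N-1)L^2}{400K^2\ln L}.$$

*Proof.* Throughout, $L$ is taken sufficiently large in terms of $N$. Put $\lambda=\varepsilon^{1/3}<1/(2K)$, so that $\theta=L/(18K^2)$. Flatten the initial well to curvature $\lambda$ and radius $1/8$. We shall then shift it $q$ times, using (19) with

$$q=\Big\lfloor\frac{(N-1)L}{20\ln L}\Big\rfloor,\qquad m=\big\lceil(3NL^2)^{1/(N-1)}\big\rceil.$$

Each shift multiplies the radius by at least $L^{-3/(N-1)}$. All radii are therefore at least $\frac18e^{-3L/20}\ge\sqrt\lambda$.

By (19), all centers and candidate centers lie within $1/32$ of $c_0$. By Lemma 5(b), every objective obtained satisfies $\nabla^2f\preceq2\lambda I$ on $U(c_0,1/8)$, and its gradient vanishes at a point of that ball. Since $\nabla p_0=0$ there,

$$|g|\le\lambda\quad\text{whenever }|v-c_0|\le1/8. \tag{20}$$

Suppose that a well at time $t$ has been constructed. We must find the next center.

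*Step 1: approximation by polynomial arcs.* Starting from 0, divide the time axis into intervals of length $\ell=1/\lceil16K^2\rceil$. The network is not reconfigured inside any of them, and at most $L+2$ of them meet $[t,t+\theta]$.

Call such an interval $[t_0,t_0+\ell]$ *near* if $|v-c_0|\le1/16$ at some time in it. The speed bound then gives $|v-c_0|\le1/8$ on the whole interval, so (20) applies.

On a near interval, compare $z$ with the solution of

$$d\hat z/ds=G(t_0,\hat z,0),\qquad\hat z(t_0)=z(t_0).$$

Because $\lambda<1/(2K)$, the right side is holomorphic and bounded by $K$ on the complex ball of radius $1/(2K)$ about $z(t_0)$. By Cauchy's existence theorem, $\hat z$ is holomorphic for $|s-t_0|<1/(2K^2)$ and stays in that ball. On this disc, $|F(\hat z(s))-v(t_0)|\le1/2$.

The length $\ell$ is at most one eighth of the radius of the disc. By Cauchy's estimates, the Taylor polynomial of $F(\hat z)$ of degree $d=\lceil L/3\rceil$ has error at most $8^{-d}\le\lambda$ on the interval. Gronwall's inequality and (20) also give

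$$|v(s)-F(\hat z(s))|\le K\lambda(e^{K\ell}-1)\le\lambda.$$

Taking real parts, we find that on a near interval $v$ stays within $2\lambda\le\tilde r$ of a real polynomial arc of degree at most $d$.

*Step 2: a cell missed by the arcs.* Each coordinate of such an arc either is constant or takes each of the $m+1$ grid values at most $d$ times. Between consecutive crossing times, the arc meets at most one open cell. One arc therefore meets at most $Nd(m+1)+1\le3Ndm$ cells. All the arcs together meet at most

$$3Ndm(L+2)<3NL^2m\le m^N$$

cells, so some cell is missed.

Let $\tilde c$ be its center. On near intervals, $|v-\tilde c|\ge3\tilde r-\tilde r=2\tilde r$. On the other intervals, $|v-\tilde c|\ge1/32\ge2\tilde r$. Lemma 5(b) now gives the next well.

After $q$ shifts we have a well at time $q\theta\ge(N-1)L^2/(400K^2\ln L)$. Until then, by (18), the objective error is at least $\lambda^2/2>\varepsilon$. ■

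Let $t^*(N,K,\varepsilon)$ be the infimum of the times $t$ for which some analytic network of gain at most $K$ makes $v(t)$ an $\varepsilon$-solution of every admissible program. Theorems 1(ii) and 2 determine its order.

**COROLLARY.** *For fixed $N\ge2$ and $K\ge K_0$, as $\varepsilon\to0$,*

$$t^*(N,K,\varepsilon)=\Theta\!\left(\frac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right).$$

### 5.4. Failure of Exponential Convergence

Analyticity was used only to limit the number of cells that the trajectory visits. The speed bound alone gives a weaker limit, which still excludes every exponential rate on a single program.

**THEOREM 3.** *Let $N\ge2$. For every network of finite gain, there is an admissible program with a $C^\infty$ objective such that, for every $\eta>0$,*

$$\limsup_{t\to\infty}\ e^{\eta t}\min_{0\le s\le t}\big(f(v(s))-f^*\big)=\infty.$$

*Proof.* Let the gain be at most $K$. Consider first a well $(f,c,r,\lambda)$, and put $H=\ln(1/\lambda)$ and $b=\kappa r/\sqrt N$. During the next $\theta$ units of time, the trajectory has length at most $K^2\theta\le H$. It can be cut into at most $1+Hm/b$ pieces of length at most $b/m$, and each piece meets at most $2^N$ cells.

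For $m=\lceil2^{N+1}(1+H/b)\rceil$, fewer than $m^2\le m^N$ cells are met. Thus Lemma 5(b) applies with the radius (19), provided that this radius is at least $\sqrt\lambda$. The radius depends only on $N$, $r$, and $\lambda$, and it satisfies

$$\tilde r\ge a_Nr^2/H \tag{21}$$

for a constant $0<a_N\le1$.

We construct wells $(f_i,c_i,r_i,\lambda_i)$ at times $t_i$ with

$$\lambda_i\le(r_i/2)^{i+1}. \tag{22}$$

The initial well serves for $i=0$. At stage $i\ge1$, regard the preceding well as having radius $r_{i-1}/2$. Flatten it to a curvature $\lambda_i$, and then shift it $i$ times. By (21), the final radius satisfies

$$r_i\ge\left(\frac{a_Nr_{i-1}}{4\ln(1/\lambda_i)}\right)^{2^i}.$$

A fixed power of $\ln(1/\lambda_i)$ grows more slowly than any positive power of $1/\lambda_i$. We may therefore choose $\lambda_i$ so small that (22) holds. All radii at this stage are then at least $\sqrt{\lambda_i}$, so the shifts are permitted. Moreover,

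$$t_i\ge\frac{i\ln(1/\lambda_i)}{6K^2}, \tag{23}$$

and in particular $t_i\to\infty$.

Every correction made at stage $i$ has the form $\lambda r^2\phi((v-c)/r)$ with $\lambda\le r^i$, by (22). Here $\phi$ belongs to a fixed family that is supported in the unit ball and bounded in every $C^j$ norm. For $j\le i$, the $C^j$ norm of the correction is therefore at most $r^2$ times a constant depending only on $j$ and $N$. Successive radii decrease at least geometrically. Hence the sum of the corrections converges in every $C^j$ norm, and $f=\lim f_i$ is an admissible $C^\infty$ objective.

All corrections after stage $i$ vanish outside $U(c_i,r_i/2)$. By Lemma 4, the trajectories for $f$ and $f_i$ agree on $[0,t_i]$, and they avoid $U(c_i,r_i)$. The points at distance $r_i/2$ from $c_i$ are feasible, and $f=f_i$ at those points. Comparison with them gives, for $s\le t_i$,

$$f(v(s))-f^*\ge\tfrac38\lambda_ir_i^2\ge\lambda_i^2\ge e^{-12K^2t_i/i},$$

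by (22) and (23). Since $12K^2/i\to0$ and $t_i\to\infty$, the assertion follows. ■

## 6. DESIGN METHODOLOGY

### 6.1. Amplification and Network Size

Lemma 4 shows that a change of size $\zeta$ in the gradient needs a time of order $\ln(1/\zeta)$ to produce a change of order one in the activation state. Self-excitation, as in phase 3, attains this order. It replaces a large static gain by a short waiting time.

Additional neurons help very little. In fixed dimension, Design I reaches time $O(L^2)$ with a number of neurons independent of the accuracy. By Theorem 2, an unlimited number of analytic neurons improves this bound by at most a factor of order $\ln L$.

### 6.2. Temperature Parameter

Suppose that a cooling schedule is meant to guarantee that $v(t)$ is a $T(t)$-solution of every admissible program, with $N\ge2$. For an analytic network, Theorem 2 forces

$$T(t)\ge\exp\big(-C\sqrt{t\ln t}\big)$$

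for large $t$, where $C$ depends on $N$ and $K$. By Theorem 3, no bounded-gain network can make its objective error follow an exponential schedule on every program. This remains so with temperature feedback, and with constants that depend on the program.

## 7. ILLUSTRATIVE EXAMPLES

**EXAMPLE 1.** Consider minimizing $c^{\mathsf T}v$ subject to $Av\le b$. Suppose that the feasible region is nonempty and lies in the unit ball, and scale the data so that $|c|\le1$ and $\|A\|\le1$. The program is admissible with

$$p(v)=\tfrac14|(Av-b)_+|^2+p_0(v).$$

In time $O(N^2\ln^2(N/\varepsilon))$, Design I reaches a point with cost at most $f^*+\varepsilon$ and constraint violation at most $2\sqrt\varepsilon$. The bound is unaffected by degeneracy, nearly parallel constraints, or near ties between vertices.

**EXAMPLE 2.** Consider the deterministic annealing network (6), with any schedule $0\le T(t)\le1$ and an activation function of Lipschitz constant $\xi$. Let $p=p_0$ and $f(v)=32\varepsilon|v-c_0|^2$, where $\varepsilon\le1/64$ and $c_0$ is as in Section 5.3.

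Every $\varepsilon$-solution lies in $U(c_0,1/4)$. Inside $U(c_0,1/2)$ the penalty gradient vanishes, and the speed of $v$ is at most $32\xi\varepsilon$. The network therefore needs a time of at least $1/(128\xi\varepsilon)$ under every such schedule. For fixed $N$, the regenerative network needs $O(\ln^2(1/\varepsilon))$.

## 8. CONCLUSIONS

Bounded-gain networks that see a program through its gradients can solve all admissible convex programs in time polynomial in $N$ and $\ln(1/\varepsilon)$. For $N\ge2$, they cannot converge exponentially on all of them. For analytic networks in fixed dimension $N\ge2$, with a sufficiently large fixed gain bound, the optimal time has order $\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

The model is noise-free, the temperature and clock of the proposed network are set for a given accuracy, and the constants have not been optimized. The lower bounds do not cover circuits that receive the data in another way, such as through their initial state. Open questions include the dependence on dimension, where the bounds are of order $N$ and $N^2$, and the optimal time for piecewise linear activations.

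## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N$ | number of decision variables |
| $f,\ p,\ E$ | objective, penalty, and energy functions |
| $\Delta$ | excess of the energy over its minimum |
| $\varepsilon,\ L$ | accuracy and $\ln(1/\varepsilon)$ |
| $T$ | temperature |
| $z,\ v$ | full state and activation state |
| $K$ | bound on gain and slew rate |
| $B,\ h_j,\ \rho,\ o$ | weights, hidden neurons, competition variables, output register |
| $M,\ k,\ \Lambda$ | number of probes, number of cycles, amplification time |
| $c,\ r,\ \lambda$ | center, radius, and curvature of a well |
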